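# The number of hyperplanes needed for approximate duality in constrained convex optimization

Claude

*Autonomous unpublished manuscript*

We consider Singer's hyperplane duality formula for a convex multifunction Γ on $X=\mathbb R^d$, with $d\ge2$ fixed, and a convex objective $h$. The optimal value $\inf_{y\in\Gamma(x)}h(y)$ is assumed to be non-negative on $X$ and at most 1 for $|x|\le2$. We prove that $O(\varepsilon^{-(2d-1)/4})$ functionals, chosen independently of $x_0$, give this value within ε at every $x_0$ in the unit ball, and we construct linear programs which need that many. For Lagrange multipliers the corresponding exponent is $d/2$. We also find the exact exponent when hyperplanes are replaced by flats of codimension $k<d$; for $k\ge2$ our bounds differ by a factor $\log^3(1/\varepsilon)$.

## 1. Introduction

Let $X,F$ be real locally convex spaces, $\Gamma:X\to2^F$ a multifunction with convex graph, and $h:F\to\bar{\mathbb R}$ a convex functional. Singer [11] studies the family of problems

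$$f(x)=\inf_{y\in\Gamma(x)}h(y)\qquad(x\in X). \tag{1.1}$$

The *primal functional* $f$ is convex ([11], Lemma 2.1). For a subspace $L\subset X^*$, with annihilator $L^\perp\subset X$, put

$$f_L(x_0)=\inf\{h(y)\mid \Gamma^{-1}(y)\cap(x_0+L^\perp)\ne\emptyset\}=\inf_{x\in x_0+L^\perp}f(x). \tag{1.2}$$

THEOREM 1.1 ([11], Theorems 3.1 and 3.2). *If Γ is upper semi-continuous and $h$ is lower semi-continuous, then*

$$f(x_0)=\sup_{0\ne\Phi\in X^*}f_{\mathbb R\Phi}(x_0). \tag{1.3}$$

*The formula also holds, and the supremum is attained, if Γ is lower semi-continuous, its values cover $F$, $h$ is finite and continuous, and $\inf_Fh<f(x_0)$.*

This is a form of surrogate duality [7]. Necessary and sufficient constraint qualifications for such duality are given in [12], and relaxations with several aggregated constraints are studied in [10]. Those works treat one right-hand side at a time. Formula (1.3), however, concerns the whole family (1.1). We shall ask how far its index set can be reduced if the same functionals are to work for all $x_0$.

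From now on $X=X^*=\mathbb R^d$, $d\ge2$, and $B$ is the closed Euclidean unit ball. The letters $c,C$ denote positive constants which depend only on $d$ and may change from line to line. We call a convex $f$ *normalized* if

$$f\ge0\ \text{ on }X,\qquad f\le1\ \text{ on }2B. \tag{1.4}$$

Any convex $f$ which is bounded below and finite near the origin can be normalized by rescaling and adding a constant. For $1\le k<d$, let $N_k(f,\varepsilon)$ be the least number of $k$-dimensional subspaces $L_i$ such that

$$\max_i f_{L_i}(x_0)\ge f(x_0)-\varepsilon\qquad(x_0\in B). \tag{1.5}$$

Let $N_k(\varepsilon)$ be its supremum over all normalized $f$. The case $k=1$ corresponds to (1.3). Throughout, $0<\varepsilon\le1/2$.

A Lagrange multiplier $p$ gives the affine lower bound $p\cdot x_0-f^*(p)$, where $f^*$ is the Fenchel conjugate. The Lagrangian version of our question is therefore answered by the theory of polytope approximation.

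THEOREM 1.2 (Dudley [5], Bronshtein and Ivanov [4], in functional form). *Every normalized $f$ is within ε, on $B$, of a maximum of at most $C\varepsilon^{-d/2}$ of its affine minorants. For $f(x)=|x|^2/4$, at least $c\varepsilon^{-d/2}$ are needed.*

For the same quadratic, $f(x)-f_L(x)=\operatorname{dist}(x,L)^2/4$, so $N_1(f,\varepsilon)$ has order $\varepsilon^{-(d-1)/2}$. Thus the classical results give

$$c\varepsilon^{-(d-1)/2}\le N_1(\varepsilon)\le C\varepsilon^{-d/2},$$

and we know of no better earlier bounds. Since $\mathbb R\Phi$ contains a whole line of multipliers, one might expect the left side to be correct. We shall prove that the true exponent lies exactly halfway between the two:

$$c\,\varepsilon^{-(2d-1)/4}\le N_1(\varepsilon)\le C\,\varepsilon^{-(2d-1)/4}. \tag{1.6}$$

In this sense hyperplane duality saves half a dimension over Lagrangian duality. For $2\le k<d$ we shall prove

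$$\frac{c\,\varepsilon^{-\alpha(d,k)}}{\log^3(1/\varepsilon)}\le N_k(\varepsilon)\le C\varepsilon^{-\alpha(d,k)},\qquad \alpha(d,k)=\frac{(d-k)(2d-1)}{2(2d-k-1)}. \tag{1.7}$$

Note that $\alpha(d,1)=(2d-1)/4$. We do not know whether the logarithm in (1.7) can be removed.

The functions $f_L$ are ridge functions. Approximation by *sums* of ridge functions has been much studied (see [6] and its references), but (1.5) concerns maxima. Our upper bound uses the idea, due to Arya, da Fonseca and Mount [2] and developed in [1], of counting caps through the reciprocal volumes of polar sets. For a related use of polarity for convex functions, see [3]. The additional ingredients here are the weighted count (2.3) and the point sets of Theorems 3.1 and 3.3.

We shall use John's theorem [8]: a convex body $D\subset\mathbb R^n$ contains an ellipsoid $E$, with centre $q$, such that $D-q\subset n(E-q)$. If $D=-D$, one may take $q=0$ and replace $n$ by $\sqrt n$.

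In §2 we shall prove three lemmas on the primal functional. In §3 we shall prove (1.6) and (1.7), and show that one fixed problem attains all the exponents. In §4 we shall apply the results to linear and convex systems.

## 2. Three lemmas on the primal functional

For normalized $f$ and $x\in B$, put $G(x,p)=f(x)+f^*(p)-p\cdot x$. This is non-negative, and vanishes exactly when $p\in\partial f(x)$.

LEMMA 2.1. *If $f$ is normalized, $x\in B$ and $L$ is a subspace, then*

$$f(x)-f_L(x)=\min_{p\in L}G(x,p). \tag{2.1}$$

Proof. If $p\in L$, the minorant $z\mapsto p\cdot z-f^*(p)$ of $f$ is constant on $x+L^\perp$. Hence $f_L(x)\ge p\cdot x-f^*(p)$.

Conversely, $f_L$ is convex and $0\le f_L\le f$, so $f_L$ has a subgradient $p$ at $x$. Since $f_L$ is constant on $x+L^\perp$, we have $p\in L$. The inequalities $f(z)\ge f_L(z)\ge f_L(x)+p\cdot(z-x)$ then give $f^*(p)\le p\cdot x-f_L(x)$. ■

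So we need subspaces which meet all the sets $\{p\mid G(x,p)\le\varepsilon\}$, $x\in B$. The next lemma limits how many of these sets can be hard to meet.

LEMMA 2.2. *Let $f$ be normalized, $P=\operatorname{conv}(\{0\}\cup\partial f(B))$, $V=\operatorname{span}P$ and $n=\dim V\ge2$. There is a Euclidean norm on $V$, whose unit ball contains $P$, with the following property. For $0<\eta\le1$ there are finitely many ellipsoids $E_j\subset P$, with semi-axes $a_{j1}\ge\dots\ge a_{jn}>0$, such that*

$$\text{for each }x\in B\text{ there is }j\text{ with }G(x,\cdot)\le7\eta\text{ on }E_j, \tag{2.2}$$

$$\sum_j\frac1{a_{j2}\cdots a_{jn}}\le C\eta^{-(n-1/2)}. \tag{2.3}$$

Proof. If $x\in B$, $p\in\partial f(x)$ and $|e|=1$, then $p\cdot e\le f(x+e)-f(x)\le1$. Thus $P$ is a compact subset of $B$. Also $f^*\ge-f(0)\ge-1$, while $f^*\le1$ at $0$ and on $\partial f(B)$. Hence $|f^*|\le1$ on $P$.

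By John's theorem, $V$ has a Euclidean norm in which $P-P$ lies between the balls of radii $n^{-1/2}$ and 1. Use it to identify $V$ and its dual with $\mathbb R^n$. Since $0\in P$, the set $P$ lies in the unit ball. John's theorem for $P$ shows that $P$ contains a ball of radius $1/(2n^{3/2})$. Each $x\in B$ is bounded by 2 on $P-P$, so it acts on $V$ as a vector of norm at most $R=2\sqrt n$.

For $\xi\in\mathbb R^n$ and $p\in P$, define

$$g(\xi)=\max_{p\in P}\,(p\cdot\xi-f^*(p)),\qquad H(\xi,p)=g(\xi)+f^*(p)-p\cdot\xi,$$

and let $S(\xi,t)=\{p\in P\mid H(\xi,p)\le t\}$. The function $g$ is convex and 1-Lipschitz. If ξ represents $x\in B$, then $H(\xi,\cdot)=G(x,\cdot)$ on $P$, because $\partial f(x)\subset P$.

Let $|\xi|\le R$ and choose $p_0$ with $H(\xi,p_0)=0$. Since $H(\xi,\cdot)\le2R+2$, the set $S(\xi,\eta)$ contains $(1-\lambda)p_0+\lambda P$ for $\lambda=\eta/(2R+2)$. It therefore contains a ball of radius $c\eta$. Consequently

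$$T(\xi)=\{z\mid |z\cdot(p-p')|\le\eta/2\ \text{ for all }p,p'\in S(\xi,\eta)\}$$

lies between the balls of radii $\eta/4$ and $C$. We claim that

$$\frac12\le\frac{H(\xi+z,p)+\eta}{H(\xi,p)+\eta}\le2\qquad(z\in T(\xi),\ p\in P). \tag{2.4}$$

Indeed, put $\gamma=H(\xi,p)$. By convexity, $p_0+\frac{\eta}{\eta+\gamma}(p-p_0)\in S(\xi,\eta)$, whence $|z\cdot(p-p_0)|\le(\eta+\gamma)/2$. Therefore

$$\frac{\gamma-\eta}2\le H(\xi+z,p)-H(\xi+z,p_0)\le\frac{3\gamma+\eta}2.$$

Applying the left inequality to a zero of $H(\xi+z,\cdot)$ gives $0\le H(\xi+z,p_0)\le\eta/2$, and (2.4) follows.

Call $\xi,\xi'$ *close* if the ratio of $H(\xi,\cdot)+\eta$ to $H(\xi',\cdot)+\eta$ lies in $[1/4,4]$ throughout $P$. Choose a maximal family $\{\xi_j\}$ in the ball of radius $R$, no two members of which are close. By (2.4), the sets $\xi_j+T(\xi_j)$ are disjoint. They lie in a cube $W$ of side $C$, so the family is finite.

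Let $E_j\subset S(\xi_j,\eta)$ be given by John's theorem. Every ξ with $|\xi|\le R$ is close to some $\xi_j$, and then $H(\xi,\cdot)+\eta\le8\eta$ on $E_j$. This proves (2.2).

The set $T(\xi_j)$ contains $\eta/(4n)$ times the polar of the centred translate of $E_j$. Thus

$$\operatorname{vol}T(\xi_j)\ge\frac{c\,\eta^n}{a_{j1}\cdots a_{jn}}. \tag{2.5}$$

Put $t=\sqrt\eta$ and $\Delta_i(\xi)=g(\xi+te_i)+g(\xi-te_i)-2g(\xi)\ge0$. If $p\in S(\xi,3\eta)$, then $g(\xi\pm te_i)\ge g(\xi)-3\eta\pm tp_i$. Hence

$$\operatorname{diam}S(\xi,3\eta)\le\omega(\xi):=t^{-1}\sum_{i=1}^n(\Delta_i(\xi)+6\eta).$$

The integral of $\Delta_i$ along a segment parallel to $e_i$ telescopes and is at most $2t^2$, since $g$ is 1-Lipschitz. So $\int_W\omega\le C\sqrt\eta$.

For $\xi\in\xi_j+T(\xi_j)$, inequality (2.4) gives $E_j\subset S(\xi,3\eta)$, so $\omega(\xi)\ge a_{j1}$. Consequently

$$\sum_ja_{j1}\operatorname{vol}T(\xi_j)\le C\sqrt\eta .$$

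Together with (2.5), this proves (2.3). ■

We now describe the functionals used for the lower bounds. Number the coordinates of $\mathbb R^d$ from $0$ to $d-1$. Let Σ be a set of points $\sigma=(t,\theta)$ of $K=[1,2]\times[0,1]^{d-1}$. Put $\kappa=1/(4\sqrt d)$ and $q_\sigma=\kappa t\,(1,\theta)$, so that $\kappa\le|q_\sigma|\le1/2$. Define

$$f_\Sigma(x)=\tfrac14\sup_{q\in Q}\,(2q\cdot x-|q|^2),\qquad Q=\{0\}\cup\{q_\sigma\mid\sigma\in\Sigma\}. \tag{2.6}$$

This function is convex and Lipschitz, and $0\le f_\Sigma(x)\le|x|^2/4$. So it is normalized. It is polyhedral when Σ is finite.

Say that $\sigma\in\Sigma$ has *widths* $w\in(0,1]^d$ if

$$w_l\,|\sigma'_l-\sigma_l|\le|\sigma'-\sigma|^2\qquad(\sigma'\in\Sigma,\ 0\le l<d). \tag{2.7}$$

Given these widths and $0<\eta\le w_0$, say that a subspace $L$ *serves* $\sigma=(t,\theta)$ if it contains a vector $(1,s)$ with

$$|s_l-\theta_l|\le\eta/w_l\qquad(1\le l<d). \tag{2.8}$$

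LEMMA 2.3. *There is $c_0>0$, depending only on $d$, with the following property. Let $f$ be normalized and equal to $f_\Sigma$ on $2B$. Let $\sigma\in\Sigma$ have widths $w$, and let $0<\eta\le w_0$. Then there is an open set $U_\sigma\subset B$, of volume at least $c\,w_0\cdots w_{d-1}$, on which $f>0$ and $\nabla f=q_\sigma/2$. If $f(x)-f_L(x)\le c_0\eta$ at some $x\in U_\sigma$, then $L$ serves σ.*

Proof. Write $q=q_\sigma$, $v_0=e_0$, and $v_l=e_l-\theta_le_0$ for $l\ge1$. For $q'=q_{\sigma'}$ we have

$$(q'-q)\cdot v_0=\kappa(t'-t),\qquad(q'-q)\cdot v_l=\kappa t'(\theta'_l-\theta_l).$$

Also $|\sigma'-\sigma|\le C|q'-q|$. Thus (2.7) gives $w_l|(q'-q)\cdot v_l|\le C|q'-q|^2$ for every $l$. This holds for $q'=0$ too, since $|q|\ge\kappa$.

Let $Z=\{\sum_l s_lv_l\mid |s_l|<\gamma w_l\}$. For a sufficiently small $\gamma=\gamma(d)>0$, we have $Z\subset\frac12B$ and

$$|z\cdot(q'-q)|\le\tfrac14|q'-q|^2\qquad(z\in2Z,\ q'\in Q).$$

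At $x=q+z$ this yields

$$(2q\cdot x-|q|^2)-(2q'\cdot x-|q'|^2)=|q'-q|^2-2z\cdot(q'-q)\ge\tfrac12|q'-q|^2.$$

So $f$ is positive and affine on $q+2Z$, with gradient $q/2$. Put $U_\sigma=q+Z$. The $v_l$ have determinant 1, which gives the volume estimate.

Suppose that $x\in U_\sigma$ and $f(x)-f_L(x)\le c_0\eta$. By Lemma 2.1, there is $p\in L$ with $G(x,p)\le c_0\eta$. Since $f^*(p)\ge p\cdot(x+z)-f(x+z)$, we get $(p-q/2)\cdot z\le c_0\eta$ for all $z\in Z$. Hence

$$|p_0-\kappa t/2|\le\frac{c_0\eta}{\gamma w_0},\qquad|p_l-\theta_lp_0|\le\frac{c_0\eta}{\gamma w_l}\quad(l\ge1).$$

Take $c_0=\gamma\kappa/4$. Then $p_0\ge\kappa/4$, and $(1,s)=p/p_0$ satisfies (2.8). ■

## 3. Approximate duality theorems

THEOREM 3.1. *For each integer $r\ge1$ there is a finite $\Sigma\subset K$ such that $f=f_\Sigma$ satisfies*

$$N_1(f,cr^{-4})\ge r^{2d-1}.$$

*Moreover, for any non-zero $\Phi_1,\dots,\Phi_N$ with $N\le r^{2d-1}/2$, the error $f-\max_if_{\mathbb R\Phi_i}$ exceeds $cr^{-4}$ on a subset of $B$ of volume at least $c$. In particular, $N_1(\varepsilon)\ge c\varepsilon^{-(2d-1)/4}$.*

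Proof. Let Σ consist of the $r^{2d-1}$ points

$$t=1+\frac i{r^2},\qquad\theta_1=\frac jr+\frac i{2r^3},\qquad\theta_l=\frac{\nu_l}{r^2}\quad(2\le l<d), \tag{3.1}$$

where $i,j,\nu_l$ are integers with $0\le i,\nu_l<r^2$ and $0\le j<r$.

We claim that every point has widths $w_1=1/(2r)$ and $w_l=1/r^2$ for $l\ne1$. For $l\ne1$, a difference of $l$-th coordinates is either zero or at least $1/r^2$ in modulus, so (2.7) holds. For $l=1$ and $j\ne j'$, we have $|\theta_1-\theta'_1|\ge1/(2r)$, which again gives (2.7). For $l=1$ and $j=j'$,

$$w_1|\theta_1-\theta'_1|=\frac{|i-i'|}{4r^4}\le|t-t'|^2.$$

This proves the claim.

Take $\eta=1/(16r^4)$. Then $\eta/w_1=1/(8r^3)$, and $\eta/w_l=1/(16r^2)$ for $l\ge2$. Two distinct points of Σ differ by at least $1/(2r^3)$ in $\theta_1$, or by at least $1/r^2$ in some $\theta_l$ with $l\ge2$. A line through the origin contains at most one vector $(1,s)$. It therefore serves at most one point of Σ.

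By Lemma 2.3, the error exceeds $c_0\eta$ throughout $U_\sigma$ for every unserved σ. The sets $U_\sigma$ are disjoint, since $f$ has different gradients on them, and each has volume at least $cr^{-(2d-1)}$. The first two assertions follow.

For small ε, the last assertion follows by choosing the largest $r$ with $c_0/(16r^4)\ge\varepsilon$. For the remaining ε it follows from $N_1\ge1$. ■

REMARK 3.1. The example has a simple geometric interpretation when $d=2$. The points $q_\sigma$ lie on $r$ almost radial curves, with $r^2$ points on each. The regions where $f$ is affine have length of order $1/r$ along the level lines of $f$. An error of order $r^{-4}$ therefore forces the direction of Φ to be correct to order $r^{-3}$. If the curves were exactly radial, $r$ directions would suffice. The shear in (3.1) is small enough to preserve the long regions, yet it gives the $r^3$ points directions separated at scale $r^{-3}$.

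THEOREM 3.2. *If $f$ is normalized and $1\le k<d$, then $N_k(f,\varepsilon)\le C\varepsilon^{-\alpha(d,k)}$.*

Proof. Let $V$ and $n$ be as in Lemma 2.2. If $n\le k$, one subspace containing $V$ gives zero error, by Lemma 2.1. Assume that $n>k$, put $m=n-k$, and use the norm of Lemma 2.2. Let $L$ be a uniformly distributed $k$-dimensional subspace of $V$.

We first show that an ellipsoid $E$ in the unit ball, with semi-axes $a_1\ge\dots\ge a_n>0$, satisfies

$$\Pr(L\cap E\ne\emptyset)\ge c\,(a_2\cdots a_n)^{m/(n-1)}. \tag{3.2}$$

We may suppose that its centre $q$ is non-zero. The section of $E$ through $q$ orthogonal to $q$ has semi-axes $b_1\ge\dots\ge b_{n-1}$. By interlacing of eigenvalues, $a_{i+1}\le b_i\le1$. Let $u_0=q/|q|$, and let $u_1,\dots,u_m$ be the directions of the first $m$ of these axes.

Almost surely, $L$ meets $\operatorname{span}(u_0,\dots,u_m)$ in a line, which is uniformly distributed by rotation invariance. Write this line as $\mathbb R(u_0+\sum s_iu_i)$. The density of $s\in\mathbb R^m$ is proportional to $(1+|s|^2)^{-(m+1)/2}$. If $|s_i|\le b_i/m$ for all $i$, then $q+|q|\sum s_iu_i\in L\cap E$. This event has probability at least $cb_1\cdots b_m\ge ca_2\cdots a_{m+1}$, which implies (3.2).

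Now take the ellipsoids $E_j$ of Lemma 2.2 with $\eta=\varepsilon/7$, and let $\pi_j=\Pr(L\cap E_j\ne\emptyset)$. Choose $N=\lceil\eta^{-\alpha(n,k)}\rceil$ independent copies of $L$. The probability that all of them miss $E_j$ is at most

$$e^{-N\pi_j}\le C(N\pi_j)^{-(n-1)/m}\le\frac{C\,N^{-(n-1)/m}}{a_{j2}\cdots a_{jn}}.$$

By (2.3), the expected number of missed ellipsoids is at most

$$CN^{-(n-1)/m}\eta^{-(n-1/2)}\le CN,$$

because $\alpha(n,k)=m(n-\frac12)/(n-1+m)$.

Fix an outcome with at most $CN$ missed ellipsoids, and add one $k$-dimensional subspace meeting each of them. By (2.2) and Lemma 2.1, the resulting family satisfies (1.5). Finally, $\alpha(n,k)\le\alpha(d,k)$, since both $2n-1$ and $(n-k)/(2n-k-1)$ are non-decreasing in $n>k$. ■

Theorems 3.1 and 3.2 prove (1.6). For $k\ge2$ the shear (3.1) no longer suffices, since a plane can contain both a radial direction and the direction of the shear. We shall use curves whose direction changes at every scale.

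THEOREM 3.3. *Let $2\le k<d$. For each integer $J\ge1$ there is a finite $\Sigma\subset K$ such that*

$$N_k(f_\Sigma,c\,4^{-J})\ge c\,4^{J\alpha(d,k)}J^{-3}.$$

*In particular, the lower bound in (1.7) holds.*

Proof. Put

$$m=d-k,\quad n=2^J,\quad r=\lfloor n^{(2m-1)/(d-1+m)}\rfloor,\quad\delta=1/r,\quad a=r/n^2,\quad M=nr^{d-1}.$$

Then $1\le r\le n$, and

$$n^{-2}\le a\le\delta,\qquad Ma^m\le1,\qquad M\ge cn^{2\alpha(d,k)}. \tag{3.3}$$

*The points.* For $\nu\in\{0,\dots,r-1\}^{d-1}$, let $Y_\nu$ be uniform on $[0,\delta]^{d-1}$. For $0\le s<J$ and $0\le b<n/2^s$, let $\zeta_{\nu,s,b}$ be uniform on $[0,1]^{d-1}$. All these vectors are to be independent. Let ψ replace each coordinate of a vector by its distance to $\delta\mathbb Z$. For $0\le i<n$, define

$$W_{\nu,i}=Y_\nu+\frac aJ\sum_{s=0}^{J-1}\sum_{u=0}^{i-1}\zeta_{\nu,s,\lfloor u/2^s\rfloor},\qquad\theta_{\nu,i}=\delta\nu+\psi(W_{\nu,i}).$$

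Let Σ consist of the $M$ points $(1+i/n,\theta_{\nu,i})$.

Every point has widths $w_0=1/n$ and $w_l=\delta/2$ for $l\ge1$. The condition for $l=0$ is immediate. Points with different ν have θ-parts at distance at least $\delta/2$, which gives (2.7). For points with the same ν, each coordinate of θ differs by at most $a|i-i'|$, and $\delta a|i-i'|\le|i-i'|^2/n^2$.

Take $\eta=1/(2dn^2)$, so that $\eta/w_l=a/d$ for $l\ge1$. If $\dim L=k$, the set $\{s\mid(1,s)\in L\}$ is empty or is a $(k-1)$-flat in $\mathbb R^{d-1}$. Every point served by $L$ has its θ-part within distance $a$ of this flat. By Lemma 2.3 and (3.3), it therefore suffices to find an outcome for which

$$\text{each }(k-1)\text{-flat is within }a\text{ of }\theta_{\nu,i}\text{ for at most }CJ^3\text{ indices }(\nu,i). \tag{3.4}$$

*One flat.* Fix a $(k-1)$-flat $A$. By choosing a maximal minor, we can write $A$ as the graph of an affine map over $k-1$ of the coordinates, with linear coefficients of modulus at most 1.

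Suppose that $W$ is uniform on an axis-parallel cube of side ρ. The coordinates of $\psi(W)$ are independent and have densities at most $2/\delta+2/\rho$. Given the $k-1$ chosen coordinates, a point within $2a$ of $A$ has each of its other $m$ coordinates in an interval of length $Ca$. Hence

$$\Pr\big(\operatorname{dist}(\delta\nu+\psi(W),A)\le2a\big)\le C(a/\delta+a/\rho)^m. \tag{3.5}$$

Let $I_{\nu,i}$ be the indicator of $\operatorname{dist}(\theta_{\nu,i},A)\le2a$, and order the indices lexicographically. Let $\mathcal F_{\nu,i}$ be generated by all vectors with first index before ν, by $Y_\nu$, and by the $\zeta_{\nu,s,b}$ with $b2^s<i$. This is a filtration to which the indicators are adapted.

If $1\le\ell<n-i$, the integer interval $[i,i+\ell)$ contains a dyadic block $[b2^s,(b+1)2^s)$ with $2^s\ge\ell/4$. The corresponding vector $\zeta_{\nu,s,b}$ is not among the generators of $\mathcal F_{\nu,i}$. Conditionally on all the other vectors, $W_{\nu,i+\ell}$ is uniform on a cube of side $a2^s/J$. So (3.5), together with the trivial bound 1, gives

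$$\mathbb E(I_{\nu,i+\ell}\mid\mathcal F_{\nu,i})\le C(a/\delta)^m+CJ/\ell.$$

For $\nu'$ after ν, use the randomness of $Y_{\nu'}$ in (3.5) to obtain

$$\mathbb E(I_{\nu',i'}\mid\mathcal F_{\nu,i})\le C(a/\delta)^m.$$

The same bound holds for all the unconditional expectations. Moreover, $I_{\nu',i'}=0$ unless the cube $\delta\nu'+[0,\delta]^{d-1}$ comes within $2a\le2\delta$ of $A$. At most $Cr^{k-1}$ cubes do so. Since

$$r^{k-1}n(a/\delta)^m=Ma^m\le1,$$

there is an integer $\Lambda$ with $1\le\Lambda\le CJ^2$ such that, for every index $\tau$,

$$\mathbb E\sum_{\tau'} I_{\tau'}\le\Lambda,\qquad\mathbb E\Big(\sum_{\tau'>\tau}I_{\tau'}\,\Big|\,\mathcal F_\tau\Big)\le\Lambda.$$

We now use Khas'minskii's moment argument [9]. Put $Z=\sum_\tau I_\tau$. Successive conditioning gives

$$\mathbb E\binom Zj=\sum_{\tau_1<\dots<\tau_j}\mathbb E(I_{\tau_1}\cdots I_{\tau_j})\le\Lambda^j.$$

Since $\binom Zj\ge(Z/j)^j$ when $Z\ge j$, it follows that

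$$\Pr(Z\ge2\Lambda j)\le2^{-j}\qquad(j\ge1). \tag{3.6}$$

*All flats.* A flat which comes within $a$ of $[0,1]^{d-1}$ is described by a base point of norm at most $C$ and an orthonormal frame. Round these data to a grid of mesh $ca$. We obtain at most $(C/a)^{k(d-1)}\le2^{CJ}$ flats. Every point of the cube within $a$ of the original flat is within $2a$ of the rounded one.

Apply (3.6) to the rounded flats, with $j$ a sufficiently large multiple of $J$. With positive probability, each of them has $Z<2\Lambda j\le CJ^3$. This proves (3.4). The bound in (1.7) follows by choosing $4^{-J}$ comparable to ε. ■

The examples above depend on the accuracy. At the level of exponents this can be avoided.

THEOREM 3.4. *There is a normalized Lipschitz convex function $f$ on $\mathbb R^d$ such that*

$$\lim_{\varepsilon\to0}\frac{\log N_k(f,\varepsilon)}{\log(1/\varepsilon)}=\alpha(d,k)\qquad(1\le k<d).$$

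Proof. For each $k$ and $J$, we have constructed a finite set $\Sigma_{k,J}$, common widths $w$, and a number η with $c4^{-J}\le\eta\le w_0$. At least $c4^{J\alpha(d,k)}J^{-3}$ subspaces of dimension $k$ are needed to serve all its points. For $k=1$, use (3.1) with $r=\lceil2^{J/2}\rceil$.

Put $j=(J-1)(d-1)+k$ and $\rho_j=1/(4j^2)$. Let Σ be the union of the images of the sets $\Sigma_{k,J}$ under the maps

$$(t,\theta)\mapsto\Big(1+2\sum_{i<j}\rho_i+\rho_j(t-1),\ \rho_j\theta\Big).$$

Since $2\sum\rho_i<1$, we have $\Sigma\subset K$. The $j$-th copy is at distance at least $\rho_j$ from all the others. Its points therefore have widths $\rho_jw$ in Σ.

Apply Lemma 2.3 to $f=f_\Sigma$, with $\rho_j^2\eta$ in place of η. If $L$ serves a point of the $j$-th copy, then its image under $(p_0,p')\mapsto(p_0,p'/\rho_j)$ serves the original point of $\Sigma_{k,J}$. Since $\rho_j\ge cJ^{-2}$, we obtain

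$$N_k(f,cJ^{-4}4^{-J})\ge c4^{J\alpha(d,k)}J^{-3}\qquad(J\ge1).$$

Monotonicity in ε and Theorem 3.2 complete the proof. ■

## 4. Applications to linear and convex systems

In [11], §4, the duality theorems are applied to $\Gamma(x)=u^{-1}(x+\Omega)$. For a *linear system*, $u:F\to X$ is continuous and linear and Ω is convex. For a *convex system*, $u$ is convex and Ω is the non-positive cone; we use the coordinatewise order. Theorem 3.2 applies in both cases whenever the primal functional is normalized. We shall show that the lower bounds also occur in both.

REMARK 4.1. *The lower bounds hold for linear systems under the hypotheses of Theorem 1.1.* Take $F=X$, $u=I$, $\Omega=\{0\}$ and $h=f_\Sigma$. Then $\Gamma(x)=\{x\}$ is upper and lower semi-continuous, and its values cover $F$. The objective is finite and Lipschitz, and the primal functional is $f_\Sigma$. On every $U_\sigma$ we have $f_\Sigma>0=\inf h$. Thus both parts of Theorem 1.1 apply at the points used for the lower bounds.

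REMARK 4.2. *The lower bounds in (1.6) and (1.7) hold for bounded linear programs.* For finite Σ, take $F=\mathbb R$, $h(y)=y$, and

$$\operatorname{Graph}\Gamma=\{(x,y)\mid x\in[-2,2]^d,\ f_\Sigma(x)\le y\le d\}.$$

This graph is a polytope. The primal functional is normalized and equals $f_\Sigma$ on $2B$. Lemma 2.3 therefore applies, and the proofs of Theorems 3.1 and 3.3 are unchanged.

REMARK 4.3. For a convex system and $\Phi\ge0$, formula (4.7) of [11] identifies $f_{\mathbb R\Phi}(x_0)$ with the usual surrogate value

$$\inf\{h(y)\mid\Phi(u(y))\le\Phi(x_0)\}.$$

*For normalized convex systems with $d$ inequality constraints, the worst-case number of non-negative surrogate multipliers needed for accuracy ε on $B$ has order $\varepsilon^{-(2d-1)/4}$.*

For the lower bound, take $F=X$, $u=-I$ and $h=f_\Sigma$. Every vector of $Q$ is non-negative, so $f_\Sigma$ is non-decreasing in each coordinate. The primal functional is then $f_\Sigma(-x)$, and Theorem 3.1 applies by symmetry.

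For the upper bound, the primal functional of a convex system is non-increasing. Hence the set $P$ of Lemma 2.2 lies in the non-positive cone. The proof of Theorem 3.2 uses each line only through its intersection with $P$. A line meeting $P\setminus\{0\}$ is spanned by some $\Phi\ge0$, and any other line can be replaced by one of this kind.
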